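# A sharp threshold for convergence to the optimal value of barrier-gradient flows with a nonmonotone inverse barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez and López proved that the objective of a convex program tends to the optimal value along the Hessian Riemannian gradient flow of a barrier approximation, provided that the barrier parameter decreases to zero. We study how far monotonicity can be relaxed for the inverse barrier with weight $r(t)\to0$. We assume a Slater point, a nonempty bounded solution set, and a kernel that is strongly convex on bounded sets. The values still converge if $r(t)-\min_{\tau\le t}r(\tau)=o(1/t)$, and $o(1/t)$ cannot be replaced with $O(1/t)$. Indeed, for the logarithmic kernel on the orthant, and for the logarithmic and entropic kernels on the second-order cone, we construct three-dimensional programs whose values fail to converge from every starting point, although $r(t)\le1/t$. The solution is unique, and the conic examples have linear data. In contrast, every vanishing weight works for Hölder continuous kernels on polyhedra. The sufficient condition and the conic examples carry over to the exact proximal algorithm, while the polyhedral result does not.

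## 1 Introduction

This paper concerns the convex program

$$(P)\qquad v(P)=\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le0,\ j\in I\},$$

where $C\subset\mathbb R^n$ is open and convex, $I$ is finite and nonempty, and $f,g_j:\mathbb R^n\to\mathbb R$ are convex and of class $\mathcal C^1$. Alvarez and López [2] handle the constraint $x\in\overline C$ through the Hessian metric of a kernel $h$, as in [1], and the constraints $g_j\le0$ through a barrier with parameter $\varepsilon$. For the inverse barrier, their approximate objective is

$$f_r=f+rB,\qquad B(x)=-\sum_{j\in I}\frac1{g_j(x)},\qquad r=\varepsilon^2,$$

and their barrier-gradient flow is

$$(B\text{-}GF)\qquad \frac d{dt}\nabla h(u(t))+\nabla f_{r(t)}(u(t))\in\operatorname{Im}A^\top,\qquad Au(t)=b.$$

They show that $f(u(t))\to v(P)$ when $r(t)$ decreases to $0$, and they obtain the same conclusion for the associated proximal algorithm [2, Theorems 3.1 and 4.1].

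Monotonicity may look like a convenience of the proof. For the Euclidean kernel, whose coupling with penalty schemes is studied in [3, 4, 8], the values converge for every vanishing weight. For every kernel, their time averages converge (Lemma 2.3). Moreover, adaptive interior methods do allow the barrier parameter to increase [10]. We show that monotonicity nevertheless cannot be dropped. One may even defeat convergence by switching between the two weights $(t+10)^{-3}$ and $(t+10)^{-1}$ used in the experiments of [2], each of which works on its own.

Informally, the mechanism is as follows. While $r$ is very small, a slack decreases to order $1/t$ and $\nabla h(u)$ grows to order $t$. When $r$ returns to order $1/t$, the barrier exerts a force of order $t$ for a bounded time. A coupling of relative size $1/t$ is then enough to move the trajectory a fixed distance along the boundary of $C$, away from the solution.

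The closest counterexamples we know are those of Bolte and Pauwels [5], where central paths and autonomous Hessian Riemannian trajectories fail to converge. Their kernels are specially constructed, and their objective values do converge. Recent work on Bregman proximal methods and mirror flows [7], including logarithmic kernels [9], concerns a fixed objective. Here the kernels are standard and the values themselves fail to converge. Our sufficient condition borrows the comparison of a method with its own earlier states from the last-iterate analysis of Shamir and Zhang [12].

Section 2 contains the hypotheses and basic estimates. In Section 3 we prove value convergence when $r$ is within $o(1/t)$ of its running minimum, and for all vanishing weights when $h$ is Hölder continuous on a polyhedron. Both results assume strong convexity of $h$ on bounded sets. Section 4 extends the first result to the proximal algorithm. Section 5 contains our main results, the lower bounds. Together with Section 3, they determine which decreasing upper bounds on $r$ guarantee value convergence of the flow, for all six kernels listed in [2] and $n\ge3$. Section 6 collects some open questions.

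## 2 Preliminaries

### 2.1 Hypotheses and kernels

Set $\mathcal A=\{x\mid Ax=b\}$, $G=\{x\mid g_j(x)<0,\ j\in I\}$ and $\mathcal F^0=\mathcal A\cap C\cap G$. Equality constraints may be absent. Let $\mathcal F$ be the feasible set and $S(P)$ the solution set. We always assume:

$$(H_P)\qquad S(P)\text{ is nonempty and bounded, and }\mathcal F^0\ne\emptyset.$$

$$(H_h)\quad\begin{cases}(a)&h\text{ is convex and lower semicontinuous, } C=\operatorname{int}(\operatorname{dom}h),\ h\in\mathcal C^2(C).\\(b)&\|\nabla h(x^k)\|\to\infty\text{ whenever }C\ni x^k\to\bar x\in\partial C.\\(c)&\nabla^2h\text{ is uniformly positive definite on each bounded subset of }C.\end{cases}$$

$$(H_r)\qquad r:[0,\infty)\to(0,\infty)\text{ is of class }\mathcal C^1\text{ and }r(t)\to0.$$

By $(H_P)$ and convexity, the sublevel sets of $f$ on $\mathcal F$ are compact and $\inf_{\mathcal F^0}f=v(P)$. The uniformity in $(H_h)(c)$ is not required in [2], but it holds for all the examples given there.

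**Example 2.1.** The kernels of [2, Example 2.1] are:

- $h_1(x)=\frac12\|x\|^2$ on $\mathbb R^n$, and $h_2(x)=-\sum_i\sqrt{1-x_i^2}$ on $(-1,1)^n$.
- $h_3(x)=\sum_i(x_i\log x_i-x_i)$ and $h_4(x)=-\sum_i\log x_i$ on $\mathbb R^n_{++}$.
- The functions $\psi(x_1-\|\bar x\|)+\psi(x_1+\|\bar x\|)$ on the second-order cone $\{(x_1,\bar x)\mid\|\bar x\|<x_1\}$. The choice $\psi(\lambda)=-\log\lambda$ gives $h_5$, and $\psi(\lambda)=\lambda\log\lambda-\lambda$ gives $h_6$.

Write $D(a,x)=h(a)-h(x)-\langle\nabla h(x),a-x\rangle$. The letters $K$ and $c$ denote positive constants that may change from line to line.

**Lemma 2.2.** *(i) For each bounded set $X\subset\operatorname{dom}h$ there is $\mu>0$ such that $D(a,x)\ge\mu\min\{1,\|x-a\|^2\}$ for all $a\in X$ and $x\in C$.*

*(ii) For $x,z\in C$ and $0\le\eta\le\frac12$,*

$$D((1-\eta)x+\eta z,x)\le K\,[\eta(1+D(z,x))]^p\tag{1}$$

*holds with $p=1$. For $h_4$ and $h_5$ it holds with $p=2$.*

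*Proof.* (i) With $d=x-a$ we have $D(a,x)=\int_0^1\tau\langle\nabla^2h(a+\tau d)d,d\rangle\,d\tau$. Keep only the range $\tau\le\min\{1,1/\|d\|\}$ and use $(H_h)(c)$.

(ii) The case $p=1$ follows from the convexity of $D(\cdot,x)$. For $h_4$ and $h_5$ we have

$$h((1-\eta)x+\eta z)=h(x)-\sum_i\log(1+\eta(\nu_i-1)),\qquad 0\le\eta\le1,$$

with $\nu_i>0$. For $h_4$, $\nu_i=z_i/x_i$. For $h_5$, the $\nu_i$ are the two roots of $\nu\mapsto\det(z-\nu x)$, where $\det x=x_1^2-\|\bar x\|^2$. The left side of (1) therefore equals $\sum_i\omega(\eta(\nu_i-1))$, where $\omega(y)=y-\log(1+y)$, and $D(z,x)=\sum_i\omega(\nu_i-1)$. It remains to use $\omega(y)\le y^2$ for $y\ge-\frac12$, and $|y|\le2+2\omega(y)$ for $y>-1$. □

### 2.2 Barrier-gradient flows

A *trajectory* is a maximal $\mathcal C^1$ solution of $(B\text{-}GF)$ in $\mathcal F^0$, started at time $0$. Peano's theorem gives one from each starting point. Our statements apply to all trajectories, so uniqueness is not needed. For $a\in\mathcal A\cap\operatorname{dom}h$,

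$$\frac d{dt}D(a,u)=\langle\nabla f_r(u),a-u\rangle.\tag{2}$$

If $a\in\mathcal F^0$, convexity then gives

$$D(a,u(t))-D(a,u(t'))\le\int_{t'}^t\big[f_{r(\tau)}(a)-f_{r(\tau)}(u(\tau))\big]\,d\tau,\qquad t'\le t.\tag{3}$$

The next lemma adapts the arguments of [2].

**Lemma 2.3.** *Every trajectory is defined on $[0,\infty)$, and*

$$\frac1t\int_0^t\big[f_{r(\tau)}(u(\tau))-v(P)\big]\,d\tau\to0.\tag{4}$$

*For each $z\in\mathcal F^0$ and all large $t$,*

$$D(z,u(t))\le(f(z)-v(P)+1)\,t.\tag{5}$$

*Proof.* We have $\frac d{dt}f_r(u)\le\dot rB(u)\le(|\dot r|/r)(f_r(u)-v(P))$. By Gronwall's lemma, $u$ stays in a compact subset of $\mathcal F\cap G$ on bounded time intervals. By (3), $D(z,u)$ is also bounded on such intervals.

Take a closed ball in $C$ with center $z$ and radius $\delta$. For unit vectors $d$, the inequality $D(z+\delta d,u)\ge0$ reads

$$\delta\langle\nabla h(u),d\rangle\le D(z,u)+h(z+\delta d)-h(z).$$

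Hence $\nabla h(u)$ is bounded on bounded time intervals, and $(H_h)(b)$ keeps $u$ away from $\partial C$. The trajectory is therefore global.

Finally, apply (3) with $t'=0$, and use $f_r(u)\ge v(P)$ and $r\to0$. The choice $a=z$ gives (5), and letting $f(a)\downarrow v(P)$ gives (4). □

## 3 Convergence to the optimal value without monotonicity

We measure the failure of monotonicity by

$$\kappa=\limsup_{t\to\infty}\,t\,\big(r(t)-\underline r(t)\big),\qquad\underline r(t)=\min_{\tau\le t}r(\tau).$$

Thus $\kappa=0$ if $r$ is nonincreasing, and also if $r(t)=o(1/t)$.

**Theorem 3.1.** *Assume $(H_P)$, $(H_h)$ and $(H_r)$. There are $\kappa_0,K>0$, depending only on $(P)$ and $h$, such that if $\kappa<\kappa_0$ then every trajectory satisfies*

$$\limsup_{t\to\infty}f(u(t))-v(P)\le K\kappa^{1/3}.$$

*For $h_4$ and $h_5$ the bound improves to $K\kappa^{1/2}$. In particular, if $\kappa=0$ then $f(u(t))\to v(P)$.*

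*Proof.* Normalize $v(P)=0$. Fix $z\in\mathcal F^0$ and $\bar\kappa\in(\kappa,\kappa_0)$, where $\kappa_0\le1$ will be chosen small. Let $p$ be as in (1), and set

$$\beta=\frac p{p+1},\qquad L_0=\bar\kappa^{\beta/(2-\beta)},\qquad E(t)=f(u(t))+\underline r(t)B(u(t)).$$

Then $0\le f(u)\le E\le f_r(u)$ and $(\bar\kappa L_0)^\beta=L_0^2$. Throughout, $t$ is large.

*Step 1: comparison with an earlier state.* For $0<L\le t/2$, put

$$\delta=(\bar\kappa L)^{1/(p+1)},\qquad\eta=\delta/t\le\tfrac12,\qquad a_L=(1-\eta)u(t-L)+\eta z.$$

By (1) and (5), $D(a_L,u(t-L))\le K\delta^p$. Since $g_j(a_L)\le\eta g_j(z)$, we also have $B(a_L)\le B(z)/\eta$. For $\tau\in[t-L,t]$ we have $r(\tau)\le\underline r(t-L)+2\bar\kappa/t$. The convexity of $f+\underline r(t-L)B$ thus gives

$$f_{r(\tau)}(a_L)\le E(t-L)+K\delta/t+K\bar\kappa/\delta.$$

Now $\bar\kappa L/\delta=\delta^p$. Also $\delta L/t\le\delta^p$: this is clear for $p=1$, and it holds for $p=2$ once $t\ge1/\bar\kappa$. Hence (3) yields

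$$D(a_L,u(t))+\int_{t-L}^t[E(\tau)-E(t-L)]\,d\tau\le K(\bar\kappa L)^\beta.\tag{6}$$

*Step 2: short averages.* Let $\bar E(L)=L^{-1}\int_{t-L}^tE$. By (6),

$$\bar E'(L)=\frac{E(t-L)-\bar E(L)}L\ge-K\bar\kappa^\beta L^{\beta-2}.$$

Integrate over $[L_0,t/2]$. Since $\beta<1$, and $\bar E(t/2)\to0$ by (4), we obtain

$$\bar E(L_0)\le K\bar\kappa^\beta L_0^{\beta-1}+o(1)=KL_0+o(1).$$

*Step 3: the endpoint.* Let $t-L$ minimize $E$ on $[t-L_0,t]$, so that $E(t-L)\le KL_0+o(1)$. If $L=0$, this bounds $f(u(t))$. Otherwise the integral in (6) is nonnegative, and therefore

$$D(a_L,u(t))\le KL_0^2,\qquad f(a_L)\le KL_0+o(1).$$

If $\kappa_0$ is small, $a_L$ belongs to the compact set $\{x\in\mathcal F\mid f(x)\le1\}$, and Lemma 2.2(i) gives $\|u(t)-a_L\|\le KL_0\le1$. Since $f$ is Lipschitz on bounded sets, $f(u(t))\le KL_0+o(1)$ in both cases.

Finally, $L_0=\bar\kappa^{1/3}$ for $p=1$ and $L_0=\bar\kappa^{1/2}$ for $p=2$. Let $\bar\kappa\downarrow\kappa$. □

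For $h_1$, $h_2$ and $h_3$, no restriction on $\kappa$ is needed. The Euclidean case is elementary. The difficulty in the other cases is that $D(z,\cdot)$ is unbounded near $\partial C$.

**Theorem 3.2.** *Assume $(H_P)$, $(H_h)$ and $(H_r)$. If $\overline C$ is a polyhedron and $h$ is finite and Hölder continuous on bounded subsets of $\overline C$, then $f(u(t))\to v(P)$ for every trajectory.*

*Proof.* Normalize $v(P)=0$. Let $\Omega=\{x\in\mathcal F^0\mid\operatorname{dist}(x,S(P))\le1\}$. Intersecting $\mathcal A\cap\overline C$ with a large cube gives a polytope $Q\supset\Omega\cup S(P)$. Let $\alpha\in(0,1)$ be a Hölder exponent of $h$ on $Q$.

Suppose that $x=\tau z+(1-\tau)y\in C$, with $y,z\in Q$ and $0<\tau\le\frac12$. Convexity gives $\langle\nabla h(x),x-z\rangle\le\frac{1-\tau}\tau(h(y)-h(x))$, and $\|y-x\|\le2\tau\|x-z\|$. Consequently

$$D(z,x)\le K\tau^{\alpha-1}\|x-z\|^\alpha.\tag{7}$$

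Set $V(x)=\min_{a\in S(P)}D(a,x)$. If $\Omega\ni x^k\to a\in S(P)$, then $2x^k-a\in Q$ for large $k$, because $Q$ is a polytope. This reflection is also used in [11, Proposition 2]. By (7) with $\tau=\frac12$, $D(a,x^k)\to0$. Compactness now shows that

$$V(x)\to0\quad\text{as }f(x)\to0,\ x\in\mathcal F^0.\tag{8}$$

*Step 1: finitely many Slater points.* For each set of vertices of $Q$ whose convex hull meets $G$, choose one point of that intersection. Let $Z$ be the finite set of chosen points, and take $c_0>0$ with $g_j\le-2c_0$ on $Z$ for all $j$. Put

$$N(x)=\min_{z\in Z}D(z,x),\qquad s(x)=\min_j|g_j(x)|.$$

Write $x\in\Omega$ as a convex combination of the vertices of $Q$. Discard the vertices with weight less than $\tau=c\,s(x)$, and renormalize. This moves $x$ by at most $K\tau$. For a small $c$ independent of $x$, we have $\tau\le\frac12$ and the new point is well defined and lies in $G$.

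Hence some $z\in Z$ is a convex combination of the retained vertices. Each of them has weight at least $\tau$ in $x$, so $x=\tau z+(1-\tau)y$ with $y\in Q$. By (7), $N(x)\le Ks(x)^{\alpha-1}$, that is,

$$s(x)\le K_1N(x)^{-1/(1-\alpha)},\qquad x\in\Omega.\tag{9}$$

*Step 2: a Lyapunov function.* By (2) and convexity,

$$\frac d{dt}D(a,u)\le f(a)-f(u)+\sum_j\frac r{g_j(u)^2}\big(g_j(a)-g_j(u)\big).$$

Apply this with $a\in S(P)$, and then with $a\in Z$, using $1/y\le c_0/y^2+1/(4c_0)$ for $y>0$. The functions $V(u(t))$ and $N(u(t))$ are locally Lipschitz. With $\xi=r/s(u)^2$, they satisfy, for almost every large $t$,

$$\frac d{dt}V(u)\le-f(u)+|I|\,\xi s(u),\qquad\frac d{dt}N(u)\le K-c_0\xi.$$

For $\eta>0$, define

$$\omega_\eta(y)=\min\{\eta,K_1y^{-1/(1-\alpha)}\},\qquad W(t)=V(u(t))+\frac{|I|}{c_0}\int_0^{N(u(t))}\omega_\eta(y)\,dy.$$

Suppose that $u\in\Omega$. If $s(u)\le\eta$, then $s(u)\le\omega_\eta(N(u))$ by (9). Otherwise $\xi s(u)\le r/\eta$. In both cases,

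$$\dot W\le-f(u)+K\eta+|I|r/\eta.\tag{10}$$

Since $1/(1-\alpha)>1$, we also have $\int_0^\infty\omega_\eta\to0$ as $\eta\to0$.

*Step 3: conclusion.* Take $\mu$ from Lemma 2.2(i) with $X=S(P)$, and fix $0<\delta<\mu/2$. By (8), there is $\gamma>0$ such that $x\in\mathcal F^0$ and $f(x)\le\gamma$ imply $x\in\Omega$ and $V(x)\le\delta$. Choose $\eta$ so small that $K\eta\le\gamma/2$ and $W-V(u)\le\delta$ at all times. By (4), there is a large $t_0$ with $f(u(t_0))\le\gamma$ and $|I|r/\eta\le\gamma/2$ on $[t_0,\infty)$.

Then $W(t_0)\le2\delta$. While $u\in\Omega$, the inequality $W>2\delta$ forces $f(u)>\gamma$, and hence $\dot W\le0$ by (10). So $W\le2\delta$ as long as $u\in\Omega$, which gives $\operatorname{dist}(u,S(P))^2\le2\delta/\mu<1$. Thus $u$ never leaves $\Omega$ after $t_0$, and this bound persists. Since $\delta$ is arbitrary, the result follows. □

## 4 The barrier proximal point algorithm

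The exact algorithm of [2, Section 4], with stepsizes $\lambda_k>0$ and weights $r_k>0$, is

$$\nabla h(x^k)-\nabla h(x^{k-1})+\lambda_k\nabla f_{r_k}(x^k)\in\operatorname{Im}A^\top,\qquad x^k\in\mathcal F^0.\tag{11}$$

Thus $x^k$ minimizes $f_{r_k}+\lambda_k^{-1}D(\cdot,x^{k-1})$ on $\mathcal A\cap G$. A minimizer exists by compactness of the sublevel sets, and it lies in $C$ by $(H_h)(b)$ and Slater's condition. Set $\sigma_k=\lambda_1+\dots+\lambda_k$ and $\sigma_0=0$.

**Theorem 4.1.** *Assume $(H_P)$, $(H_h)$, $r_k\to0$ and $\sigma_k\to\infty$. Then the conclusions of Theorem 3.1 hold for $f(x^k)$, with*

$$\kappa=\limsup_{k\to\infty}\,\sigma_k\Big(r_k-\min_{i\le k}r_i\Big).$$

*Proof.* For $a\in\mathcal F^0$, the three-point identity [6] and (11) give

$$D(a,x^k)-D(a,x^{k-1})+D(x^k,x^{k-1})=\lambda_k\langle\nabla f_{r_k}(x^k),a-x^k\rangle\le\lambda_k\big(f_{r_k}(a)-f_{r_k}(x^k)\big).$$

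Define $u(0)=x^0$, $r(0)=r_1$, and $u(t)=x^k$, $r(t)=r_k$ on $(\sigma_{k-1},\sigma_k]$. Then (3), (4) and (5) hold at the grid times $\sigma_k$.

Let $t$ be a large grid time and let $t-L\in(\sigma_{i-1},\sigma_i]$. Both $u$ and $E$ are constant on $[t-L,\sigma_i]$, and $D(z,x^i)\le K\sigma_i\le Kt$. Applying (3) on $[\sigma_i,t]$ therefore proves (6) for every $L\in(0,t/2]$.

Step 2 of the proof of Theorem 3.1 applies because $\bar E$ is absolutely continuous on $[L_0,t/2]$. Step 3 applies because $E$ takes finitely many values on $[t-L_0,t]$. □

## 5 Some specializations and lower bounds

**Theorem 5.1.** *Let $n\ge3$ and $h\in\{h_4,h_5,h_6\}$. Let $R:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with limit $0$. The following statements are equivalent:*

*(i) $f(u(t))\to v(P)$ for every problem satisfying $(H_P)$, every weight $r\le R$ satisfying $(H_r)$, and every trajectory.*

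*(ii) $tR(t)\to0$.*

In terms of $\varepsilon=\sqrt r$, the threshold is $o(t^{-1/2})$. The proof follows Propositions 5.3 and 5.5. These use weights with the following property, where $0<\ell\le1$:

$$(S_\ell)\quad\begin{cases}r(t)\le\ell^2/t\text{ for all }t>0,\text{ and there are times }T_j\to\infty\text{ such that, for large }j,\\(a)\ \ r(t)\ge\ell^2/(2t)\text{ on }[T_j/60,\,T_j/50]\text{ and on }[T_j+1/j,\,2T_j],\\(b)\ \ r(t)\le t^{-3}\text{ on }[T_j/30,\,T_j].\end{cases}$$

**Example 5.2.** Let $T_j=100^j$ for $j\ge1$. Take a smooth function $\chi$ that equals $1$ on each $[T_j+1/j,2T_j]$, vanishes outside $\bigcup_j[T_j,3T_j]$, and is monotone on each transition interval. Set

$$\varepsilon(t)=\ell\big[\chi(t)(t+10)^{-1/2}+(1-\chi(t))(t+10)^{-3/2}\big].$$

Then $r=\varepsilon^2$ satisfies $(H_r)$ and $(S_\ell)$. Since $\sum_jT_j^{-1/2}<\infty$, the parameter $\varepsilon$ has finite total variation.

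We will use an elementary comparison principle on intervals $[t_0,t]$:

$$\text{if }\dot X\ge\tfrac12\text{ whenever }X\le0,\text{ then }X(t)\ge\min\{0,\ X(t_0)+\tfrac12(t-t_0)\}.\tag{12}$$

By induction, it also holds for sequences, with $\dot X(k)=X(k)-X(k-1)$.

Fix a smooth, convex, nondecreasing function $\phi$ on $[0,\infty)$ that is constant near $0$ and satisfies $\phi(y)=y$ for $y\ge\frac12$. It serves only to smooth norms at the origin, outside the feasible sets below.

### 5.1 Positive orthant

Let $\rho(x,y)=\phi(\sqrt{x^2+y^2})$ and consider

$$(P_1)\qquad\min\{x+w\mid(x,y,w)\in\mathbb R^3_+,\ \rho(x,y)-x-w\le0,\ 1-x\le0\}.$$

The data are convex and $\mathcal C^\infty$, and $(2,1,1)\in\mathcal F^0$. The unique solution is $(1,0,0)$, so $v(P_1)=1$.

**Proposition 5.3.** *Let $h=h_4$ and let $r$ satisfy $(H_r)$ and $(S_\ell)$. Every trajectory for $(P_1)$ satisfies*

$$\limsup_{t\to\infty}f(u(t))-v(P_1)\ge\frac\ell{20000}.$$

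*Proof.* On $\mathcal F^0$ we have $\rho=\sqrt{x^2+y^2}$ and $1<x<\rho<x+w$. Put

$$M=1/w,\qquad N=1/y^2,\qquad s=x+w-\rho,\qquad\xi=r/s^2.$$

The flow is $\frac d{dt}(1/u_i)=\partial_if_r(u)$. Since $\rho-x=1/(N(\rho+x))$, we obtain

$$\dot M=1-\xi,\qquad\dot N=\frac{2\xi}\rho,\qquad\frac d{dt}\frac1x\le1-\frac\xi{N\rho(\rho+x)},\tag{13}$$

$$s=\frac{N(\rho+x)-M}{MN(\rho+x)}>0.\tag{14}$$

Let $\delta=\ell/1000$ and $\gamma=\delta/20$. Suppose, for a contradiction, that $f(u(t))\le1+\gamma$ for all large $t$. Then eventually $1<x<\rho\le1+\gamma$.

By (13), $M(t)+\int_0^t\xi=t+M(0)$ and $\dot N\le2\xi$. For large $t$ we also have $\frac d{dt}(M+N)\ge1$, while $M<3N$ by (14). Hence, for large $t$,

$$M\le2t,\qquad t/5\le N\le3t.\tag{15}$$

Set $Y=2N-M$, so that $\dot Y\le5\xi-1$. Let $T=T_j$ with $j$ large.

*Step 1: the slack becomes small.* Suppose that $Y\ge\gamma T$ at some time in $[T/30,T]$. At that time, (14) and (15) give $s\ge\gamma/(18T)$. By $(S_\ell)(b)$, $\xi=O(1/T)$, and so $\dot Y\le-\frac12$. Since $Y(T/30)\le T/5$, applying (12) to $\gamma T-Y$ gives $Y(T)\le\gamma T$.

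*Step 2: the barrier pushes back.* For $t\in[T,T+1]$, let $J(t)=T^{-1}\int_T^t\xi$. As long as $J\le\delta$, we have

$$Y\le6\delta T,\qquad M=2N-Y\ge T/5,\qquad N(\rho+x)-M\le Y+2\gamma N\le7\delta T.$$

Thus $s\le90\delta/T$ by (14). If also $t\ge T+1/j$, then $(S_\ell)(a)$ gives

$$\dot J=\frac r{Ts^2}\ge\frac{T}{T+1}\cdot\frac{\ell^2}{2(90\delta)^2}\ge50.$$

So $J$ reaches $\delta$ at a time $t^*\le T+1/j+\delta/50$.

On $[T,T+1]$ we have $N\rho(\rho+x)\le10T$. The last inequality of (13) now gives, for large $j$,

$$\frac1{x(t^*)}\le1+\frac1j+\frac\delta{50}-\frac\delta{10}\le1-\gamma.$$

Therefore $f(u(t^*))>x(t^*)>1+\gamma$, a contradiction. □

**Remark 5.4.** Under $(S_\ell)$ we have $\kappa\le\ell^2$. For small $\ell$, Theorem 3.1 and Proposition 5.3 show that the asymptotic error on $(P_1)$ has exact order $\ell$. The exponent $\frac12$ in Theorem 3.1 is thus optimal for $h_4$.

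The proof uses $(S_\ell)(a)$ only on $[T_j+1/j,T_j+1]$. For $(P_1)$, we may therefore shorten the bumps of $\chi$ in Example 5.2 to the intervals $[T_j,T_j+2]$. Value convergence then fails with a parameter $\varepsilon$ that is both integrable and of finite variation.

### 5.2 Second-order cone

For $n=3$, use the coordinates $x=x_1+x_2$, $y=x_3$, $w=x_1-x_2$. The flow and the iteration (11) are invariant under invertible linear changes of variables. The closed cone becomes

$$U=\begin{pmatrix}x&y\\y&w\end{pmatrix}\succeq0,$$

and the kernels $h_5$ and $h_6$ become $\operatorname{tr}\psi(U)$. For $\gamma>0$, consider the problem with linear data

$$(P_2)\qquad\min\{\gamma x+w\mid U\succeq0,\ 1-x\le0,\ -y\le0,\ -w\le0\}.$$

It satisfies $(H_P)$, and its unique solution is $(x,y,w)=(1,0,0)$. The last constraint is redundant, but it contributes to the barrier.

**Proposition 5.5.** *Let $h\in\{h_5,h_6\}$ and $0<\ell\le1$. There is $\gamma>0$, depending only on $\ell$, such that the following statements hold for $(P_2)$ whenever $r$ satisfies $(H_r)$ and $(S_\ell)$:*

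*(i) Every trajectory satisfies $\limsup_{t\to\infty}f(u(t))>v(P_2)$.*

*(ii) If the $T_j$ are integers, every sequence generated by (11) with $\lambda_k=1$ and $r_k=r(k)$ satisfies $\limsup_{k\to\infty}f(x^k)>v(P_2)$.*

*Proof.* (i) Write $\psi'(U)=\begin{pmatrix}p&q\\q&-M\end{pmatrix}$. The partial derivatives of $h$ in $(x,y,w)$ are $(p,2q,-M)$, so

$$\dot p\ge-\gamma,\qquad\dot q=\frac r{2y^2},\qquad\dot M=1-\frac r{w^2}.\tag{16}$$

Let $\lambda_-<\lambda_+$ be the eigenvalues of $U$, and put $\mu_\pm=\psi'(\lambda_\pm)$. Since $y>0$, the eigenvalue $\lambda_+$ has an eigenvector $(\cos\varphi,\sin\varphi)$ with $0<\varphi<\pi/2$. The spectral decomposition gives

$$y=(\lambda_+-\lambda_-)\sin\varphi\cos\varphi,\qquad w=\lambda_+\sin^2\varphi+\lambda_-\cos^2\varphi,$$

$$m:=M+\mu_+=(\mu_+-\mu_-)\cos^2\varphi,\qquad q=m\tan\varphi,\qquad\mu_+=p+\frac{q^2}m.\tag{17}$$

In particular $q$ is positive, and it increases by (16).

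Suppose that $f(u(t))\to v(P_2)$. Then $u(t)\to(1,0,0)$, so $\varphi\to0$, $\mu_+\to\psi'(1)$ and $M\sim m\sim|\mu_-|\to\infty$. For both kernels, $\lambda_-\le1/|\mu_-|$ eventually. Hence, for large $t$,

$$\frac q{2M}\le y\le\frac{2q}M,\qquad\frac{y^2}2\le w\le\frac2M+\frac{2q^2}{M^2},\qquad M+\int_0^t\frac r{w^2}\le2t.\tag{18}$$

The constants below depend only on $\ell$. They do not depend on $\gamma$ or on the starting point, although the meaning of "large" may.

*Step 1: $q(t)\le K\sqrt t$.* Whenever $q^2\ge t$, (18) gives $M\le2q^2$, and so $w\le6q^2/M^2\le24y^2$. At such times

$$\dot q\le\frac{12r}w\le6\sqrt r\Big(1+\frac r{w^2}\Big)\le\frac6{\sqrt t}\Big(1+\frac r{w^2}\Big).$$

By (18), the last expression has integral at most $K2^{i/2}$ over $[2^i,2^{i+1}]$ for large $i$. Integrate from the last time at which $q^2\le t$, or from a fixed large time if that is later. This proves the claim.

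From now on, $T=T_j$ with $j$ large.

*Step 2: $q^2\ge c_1T$ from time $T/50$ on.* On $[T/100,T/50]$ we have $r\le100/T$. Put $X=M-T^{1/4}q/20$. Whenever $X\le0$, (18) gives $y\ge10T^{-1/4}$ and $w\ge50T^{-1/2}$, so $\dot X\ge\frac12$ by (16).

Step 1 gives $X(T/100)\ge-KT^{3/4}$. By (12), $X\ge0$ on $[T/60,T/50]$, and there $y\le40T^{-1/4}$. Then $(S_\ell)(a)$ gives $\dot q\ge cT^{-1/2}$ on this interval, which proves the claim.

*Step 3: $M(T)\ge T/4$.* On $[T/30,T]$, Step 2 and (18) give $w\ge q^2/(8M^2)\ge c/T$. By $(S_\ell)(b)$, $r/w^2=O(1/T)$. So $\dot M\ge\frac12$ throughout this interval, and the claim follows.

*Step 4: $M$ drops within a bounded time.* Suppose that $t\in[T+1/j,2T]$ and $M(t)>M(T)/3$. Steps 1 and 3 and (18) give $w\le K/T$. Since $r\ge\ell^2/(4T)$, it follows that $\dot M\le-cT$. As $M\le4T$ on $[T,2T]$, there is a time $t^*\in[T,T+K_2]$ with $M(t^*)\le M(T)/3$.

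Since $m/M\to1$, we have $m(t^*)\le m(T)/2$ and $m(T)\le3T$. Using (16), (17) and the monotonicity of $q$, we get

$$\mu_+(t^*)-\mu_+(T)\ge-\gamma K_2+\frac{q(T)^2}{m(T)}\ge-\gamma K_2+\frac{c_1}3.$$

Choose $\gamma=c_1/(6K_2)$. The right side is then a positive constant, which contradicts the convergence of $\mu_+$.

(ii) Restrict time to the integers, read dots as backward differences, and replace integrals with sums. By (11), the relations (16) hold with their right sides evaluated at the new iterate. Under the same contradiction hypothesis, (17) and (18) follow as before.

Steps 1 to 3 use only these relations, linear combinations of (16), summation and (12), so they remain valid. In Step 4, each index $k\in[T+1,2T]$ with $M(k)>M(T)/3$ satisfies $M(k)-M(k-1)\le-cT$. Hence $t^*$ exists again, and the same contradiction follows. Take the smaller of the two values of $\gamma$. □

*Proof of Theorem 5.1.* If (ii) holds and $r\le R$, then $\kappa=0$, and Theorem 3.1 gives (i).

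If (ii) fails, there are $c>0$ and times $T_j\ge100$ with $T_{j+1}\ge1000T_j$ and $R(2T_j)\ge c/T_j$. Since $R$ is nonincreasing, $R(t)\ge c/(100t)$ on $[T_j/100,2T_j]$. Set $\ell^2=\min\{1,c/100\}$. The intervals in $(S_\ell)$ are disjoint, and $R(t)\ge\ell^2/t$ on each of them. A partition of unity therefore gives a smooth positive $r\le R$ satisfying $(S_\ell)$.

For $n=3$, Propositions 5.3 and 5.5 show that (i) fails. For $n>3$, use equality constraints to fix the extra coordinates, at $1$ for $h_4$ and at $0$ for $h_5$ and $h_6$. □

### 5.3 The entropic proximal algorithm

Theorem 3.2 does not extend to the iteration (11). For the entropy, the exponent in the condition $r_k=o(1/k)$, which is sufficient by Theorem 4.1 when $\lambda_k=1$, cannot be lowered.

**Proposition 5.6.** *Let $h=h_3$, $\lambda_k=1$ and $0<\delta<1$. There are a problem in $\mathbb R^2$ with $\mathcal C^1$ convex data, satisfying $(H_P)$, and weights $0<r_k\le k^{\delta-1}$, such that every sequence generated by (11) has $\limsup_{k\to\infty}f(x^k)>v(P)$.*

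*Proof.* Let $q=1+\delta/2$ and $\rho=\phi\big((|x|^q+|w|^q)^{1/q}\big)$. Consider

$$\min\{x+w\mid(x,w)\in\mathbb R^2_+,\ \rho-x-w\le0,\ 1-x\le0\}.$$

Here $(2,1)\in\mathcal F^0$, and the unique solution is $(1,0)$. Set $r_k=k^{\delta-1}$ if $k$ is a power of $100$, and $r_k=e^{-k}$ otherwise.

Suppose that the values converge to $v(P)$, so that the iterates $(x_k,w_k)$ tend to $(1,0)$. The slack $s_k=x_k+w_k-\rho_k$ satisfies $s_k\le w_k$ and $s_k\sim w_k$. With $\xi_k=r_k/s_k^2$, the iteration gives

$$\log\frac{w_k}{w_{k-1}}=-1+\xi_k\Big[1-\Big(\frac{w_k}{\rho_k}\Big)^{q-1}\Big],\qquad\log\frac{x_k}{x_{k-1}}\ge-1+\xi_k\Big[1-\Big(\frac{x_k}{\rho_k}\Big)^{q-1}\Big].\tag{19}$$

The first bracket lies in $(0,1)$ and tends to $1$. The second is asymptotic to $\frac{q-1}qw_k^q$.

Let $T$ be a large power of $100$, and put $X(k)=-\log w_k-k/4$. If $T/100<k<T$ and $X(k)\le0$, then $\xi_k=O(e^{-k/2})$, so $X(k)-X(k-1)\ge\frac12$. Since $X(T/100)\ge-T/400$, (12) gives $X(T-1)\ge0$. Also, $\log w_k$ decreases by at most $1$ at each step. Thus

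$$(T-1)/4\le-\log w_{T-1}\le T+O(1).$$

The upper bound and (19) give $\xi_T\le2T$. Hence $w_T\ge s_T=\sqrt{r_T/\xi_T}\ge\frac12T^{\delta/2-1}$, and so $|\log w_T|=O(\log T)$. The lower bound and (19) now give $\xi_T\ge T/5$. Consequently

$$\xi_Tw_T^q\ge c\,T^{1+q(\delta/2-1)}=c\,T^{\delta^2/4}\to\infty.$$

By (19), $x_T/x_{T-1}\to\infty$, which contradicts $x_k\to1$. □

## 6 Concluding remarks

Theorem 5.1 characterizes the decreasing upper bounds on $r$ that guarantee value convergence. It does not characterize individual weights, and a necessary and sufficient condition on $r$ itself remains to be found. We also do not know whether the exponent $\frac13$ in Theorem 3.1 is attained by some kernel, or whether value convergence can fail for $h_4$ with linear data.

We have treated only the inverse barrier. Step 1 of Theorem 3.1 balances the cost $\eta t$ of moving a distance of order $\eta$ towards a Slater point against the barrier term $r/\eta$. The threshold should therefore depend on the growth of the barrier. Finally, the question in [2] of full convergence of trajectories under monotone parameters is separate from the one studied here.
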